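# Surrogate Losses for Tracking the Best Stepsize Sequence in Stochastic Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuang, Cutkosky and Orabona (2019) learn the stepsize of SGD online and obtain a rate governed by the arithmetic mean of the noise variances. When the noise changes over time, the best *sequence* of stepsizes can be polynomially faster, because its rate is governed by a harmonic mean. We introduce convex surrogate losses that attain this faster rate, with the variances averaged over short windows. The variances are unknown and may depend arbitrarily on the past. We assume neither bounded variation nor symmetry of the noise. For every fixed variance sequence we prove a lower bound, which we match up to a universal constant even on sequences with polynomially many oscillations. We also show that our windows cannot be shortened by more than logarithmic factors.

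## 1. Introduction

Stochastic Gradient Descent (SGD) should take long steps when its gradients are reliable and short steps when they are not. Let $f$ be $M$-smooth with initial gap $\Delta$, and consider the update
$$x_{t+1}=x_t-\frac{\eta_t}{M}g_t,$$
where $g_t$ is an unbiased gradient with variance $\sigma_t^2$. The variances are rarely known, and they change with the minibatch, the data source and the iterate.

Zhuang et al. (2019) choose $\eta_t$ by running an online learner on surrogate losses built from two gradients per round. Suppose that the stochastic gradients are bounded by $L$, and let $\bar\sigma^2=\frac1T\sum_t\sigma_t^2$. Their main result (Theorem 4, with $\alpha=L^2$) bounds the expected squared gradient norm by
$$O\left(\frac{M\Delta+L^2\ln T}{T}+\sqrt{\frac{\mathbb E[\bar\sigma^2]\,(M\Delta+L^2\ln T)}{T}}\right).\tag{1}$$

The comparator behind (1) is a fixed stepsize. Thus (1) remains of order at least $T^{-1/2}$ when half of the rounds are noisy and the other half are exact. With known deterministic variances, one could instead take $\eta_t=\varepsilon^2/(\varepsilon^2+\sigma_t^2)$. The analysis of Ghadimi and Lan (2013) then gives an expected squared gradient norm of at most $3\varepsilon^2$ as soon as
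$$N(\varepsilon):=\sum_{t=1}^T\frac{\varepsilon^2}{\varepsilon^2+\sigma_t^2}\ \ge\ \frac{M\Delta}{\varepsilon^2}.\tag{2}$$

We determine how closely (2) can be approached with the same oracle, without knowing the variances or $\Delta$. Call an interval of rounds $I$ *resolved* if $\sum_{t\in I}(\sigma_t^2+L\varepsilon)$ exceeds $L^2$ by a polylogarithmic factor.

- One algorithm attains (2), up to constants and an additive polylogarithmic term, with the variances averaged over the best family of resolved intervals in hindsight (Theorem 2). A single interval already improves (1), and several intervals can improve the exponent of $T$ (Corollary 3).
- For every variance sequence, (2) is necessary up to constants, even if the sequence is known (Theorem 5).
- The resolution condition is sharp up to logarithmic factors (Theorem 6).
- Unlike the method of Zhuang et al., ours takes $L$ as an input. No algorithm can give our guarantee without it (Theorem 7).

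Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 presents the surrogate losses, and Section 5 the algorithm and its analysis. The lower bounds are in Section 6, and Section 7 lists open problems.

## 2. Related Work

AdaGrad stepsizes adapt to a uniform noise level (Ward et al., 2019; Li and Orabona, 2019), also with unbounded gradients and affine variance (Faw et al., 2022; Attia and Koren, 2023). Grid search matches tuned SGD up to logarithmic factors (Attia and Koren, 2024; Khaled and Jin, 2024; Zhao et al., 2026). These methods do not need $M$, whereas ours does. However, their guarantees use noise bounds that hold for all rounds, so they do not benefit from quiet periods.

Song et al. (2015) tune SGD for data sources with different known noise levels. The closest work to ours is that of Zhang et al. (2022), who estimate changing variances by a moving average of $\|g_t-g_t'\|^2$, for convex and non-convex objectives. They assume a deterministic variance sequence with total variation $O(\max_t\sigma_t^2)$. Their rate involves the harmonic mean of $\sigma_t+m$, with a floor $m$ of about $T^{-1/9}\max_t\sigma_t$, or $T^{-1/6}\max_t\sigma_t$ under stronger concentration. They leave open the gap to the known-variance rate and the case of iterate-dependent variances. We address both for bounded noise.

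Several of our tools are borrowed. Momentum as online gradient descent on a ball comes from Cutkosky et al. (2023), and validation of random iterates from Ghadimi and Lan (2013). Our regularizer is of the kind used in parameter-free mirror descent (Jacobsen and Cutkosky, 2022). Its two guarantees are analogues of prediction without loss (Kapralov and Panigrahy, 2011) and adaptive regret (Hazan and Seshadhri, 2009).

Our first lower bound follows the chain constructions of Carmon et al. (2020) and Arjevani et al. (2023), which cover zero and constant variance. To keep the noise bounded, we replace their rare large gradients by biased coins, in the spirit of Agarwal et al. (2012).

## 3. Definitions and Assumptions

Norms are Euclidean, $\Pi$ is the projection onto the unit ball, and $c,C$ denote positive universal constants. The initial point is $x_0$, and $\Delta=f(x_0)-\inf f<\infty$.

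In each of $T\ge2$ rounds, the algorithm chooses $x_t$ and receives $g_t$ and $g_t'$. We write $\mathbb E_t$ for the expectation given everything that precedes these two answers.

**H1:** Given the past, $g_t$ and $g_t'$ are independent with mean $\nabla f(x_t)$.

**H2:** Both $\mathbb E_t\|g_t-\nabla f(x_t)\|^2$ and $\mathbb E_t\|g'_t-\nabla f(x_t)\|^2$ are at most $\sigma_t^2$. The number $\sigma_t\in[0,L]$ may depend on the past, including $x_t$.

**H3:** The norms $\|g_t-\nabla f(x_t)\|$, $\|g'_t-\nabla f(x_t)\|$ and $\|\nabla f(x_0)\|$ are at most $L$.

**H4:** The gradient of $f:\mathbb R^d\to\mathbb R$ is $M$-Lipschitz.

Stochastic gradients bounded by $L/2$ satisfy H3, but H3 also allows $\nabla f$ to be unbounded.

For $\delta\in(0,1)$, let $\Lambda=12+\lceil\ln(T^3/\delta)\rceil$. For an interval of rounds $I$, let $V_I=\sum_{t\in I}\sigma_t^2$. We say that $I$ is **$\varepsilon$-resolved** if
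$$V_I+|I|L\varepsilon\ \ge\ \Lambda^3L^2.\tag{3}$$
For a family $\mathcal I$ of disjoint intervals, the averaged version of $N(\varepsilon)$ is
$$N_{\mathcal I}(\varepsilon)=\sum_{I\in\mathcal I}\frac{|I|\,\varepsilon^2}{\varepsilon^2+V_I/|I|}.$$

## 4. Surrogate Losses

We divide the rounds into consecutive *runs*. Each run has a target accuracy $r\in(0,L]$, and we set $\rho=r/L$. Inside a run, rounds are numbered from $1$. Starting from $m_1=0$, with stepsizes $\eta_t\in(0,1]$, we update
$$m_{t+1}=\Pi\left(m_t+\frac{\eta_t}{r}g_t\right),\qquad x_{t+1}=\begin{cases}x_t-\frac{\eta_tr}{M}m_{t+1}&\text{in a descent run,}\\ x_t&\text{in a test run.}\end{cases}\tag{4}$$

Let $h$ be the Huber function: $h(s)=s^2/2$ on $[0,1]$, and $h(s)=s-1/2$ for $s\ge1$. Our surrogate loss is
$$\ell_t(\eta)=h(\eta z_t)-\eta,\qquad z_t=\|g_t-g_t'\|/r\le 2/\rho.$$
It is convex, and it rewards long steps while charging for the noise they let in. The charge is only linear for large noise, because the projection limits the effect of any one gradient.

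Write $a_t=\nabla f(x_t)/r$, call $S_n=\sum_{t\le n}\eta_t$ the *weight* of the first $n$ rounds, and define
$$G_n=\sum_{t\le n}\frac{\eta_t}{S_n}\|a_t\|,\qquad D_n=\sum_{t\le n}\frac{\eta_t}{S_n}\langle a_t,m_{t+1}\rangle,\qquad A_n=\sum_{t\le n}\frac{\eta_t}{S_n}\Big\langle \frac{g_t'}r,m_{t+1}\Big\rangle.$$
Here $G_n$ measures stationarity. The quantity $D_n$ measures progress: in a descent run, H4 gives
$$f(x_{n+1})\le f(x_1)-\frac{r^2}{M}S_n\left(D_n-\frac12\right).\tag{5}$$
Only $A_n$ is observable. The next theorem shows that it estimates both other quantities when the surrogate losses are small. Set $\kappa=700$.

**Theorem 1.** *Assume H1–H4, and let the runs and stepsizes be chosen based on the past. With probability at least $1-\delta/2$, the following holds in all runs and for all $n$. If*
$$S_n\ge\Lambda,\qquad \sum_{t\le n}\ell_t(\eta_t)\le5S_n,\qquad \Lambda\max_{t\le n}\frac{\eta_t}{\rho}\le7S_n,\tag{6}$$
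*then $|A_n-D_n|\le\kappa$ and $|A_n-G_n|\le\kappa$.*

*Proof.* Let $\xi_t=g_t/r-a_t$, $\xi'_t=g'_t/r-a_t$, $v_t=\Pi(a_t)$ and $Y_t=h(\eta_tz_t)$. By H1 and Jensen's inequality, $\mathbb E_th(\eta_t\|\xi_t\|)$ and $\mathbb E_th(\eta_t\|\xi'_t\|)$ are at most $\mathbb E_tY_t$. Let $X_t$ be any one of the three sequences
$$X_t^0=\tfrac12\eta_t\langle\xi_t,m_t-v_t\rangle+h(\eta_t\|\xi_t\|),\qquad X_t^\pm=\pm2\eta_t\langle\xi_t',m_{t+1}\rangle.$$
Since $m_{t+1}$ does not use $g_t'$, in each case $\mathbb E_tX_t\le\mathbb E_tY_t$. Moreover, $|X_t^0|\le2\eta_t\|\xi_t\|$ and $|X_t^\pm|\le2\eta_t\|\xi'_t\|$.

Fix an integer $b\ge1$, and consider a round with $\eta_t\le b\rho$. Then $\eta_t\|\xi_t\|$ and $\eta_t\|\xi_t'\|$ are at most $b$, and $Y_t\le2b$. As $s^2\le2bh(s)$ on $[0,b]$, we have $\mathbb E_tX_t^2\le8b\,\mathbb E_tY_t$. Hence $Z_t=X_t-2Y_t$ satisfies
$$Z_t\le2b,\qquad \mathbb E_tZ_t\le-\mathbb E_tY_t,\qquad \mathbb E_tZ_t^2\le32b\,\mathbb E_tY_t.$$
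Set $Z_t=0$ in all other rounds. From $e^s\le1+s+s^2$ for $s\le1$, we get $\mathbb E_te^{Z_t/(32b)}\le1$. So on any fixed interval of the $T$ rounds, $\sum Z_t\le32b\Lambda$ except with probability $e^{-\Lambda}$. A union bound over the intervals, the three sequences and $b\le T$ costs $3T^3e^{-\Lambda}\le\delta/2$.

Now assume (6), and take $b=\lceil\max_{t\le n}\eta_t/\rho\rceil\le8S_n/\Lambda\le T$. Since $\sum_{t\le n}Y_t\le6S_n$,
$$\sum_{t\le n}X_t\le12S_n+256S_n=268S_n.$$
For $X^\pm$, this says $|A_n-D_n|\le134$.

It remains to compare $D_n$ with $G_n$. The optimality condition of the projection gives
$$\eta_t\langle a_t+\xi_t,v_t-m_{t+1}\rangle\le\tfrac12\left(\|m_t-v_t\|^2-\|m_{t+1}-v_t\|^2-\|m_{t+1}-m_t\|^2\right).$$
We have $\|m_{t+1}-m_t\|\le2$ and $\max_{0\le s\le2}(us-s^2/2)=4h(u/2)\le2h(u)$. Therefore
$$\eta_t\langle a_t,v_t-m_{t+1}\rangle\le\tfrac12\left(\|m_t-v_t\|^2-\|m_{t+1}-v_t\|^2\right)+2X_t^0.$$
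By H4, $\|v_{t+1}-v_t\|\le\eta_t$, so the first terms on the right sum to at most $\frac12+2S_n$. Also, $\langle a_t,v_t\rangle\ge\|a_t\|-\frac14$. Summing gives $0\le G_n-D_n\le539$, and both claims follow. ∎

Thus the online learner should make the weight as large as possible while maintaining (6).

## 5. Adaptive Stepsizes with Mirror Descent

In each run we apply online mirror descent to the losses $\ell_t$, with regularizer $(\eta+\rho)\ln(1+\eta/\rho)-\eta$ and learning rate $\gamma=\rho/\Lambda$. Note that $\ell_t'(\eta)=q_t(\eta)-1$, where $q_t(\eta)=\min\{\eta z_t^2,z_t\}$. Explicitly,
$$\theta_1=\gamma,\qquad \eta_t=\rho(e^{\theta_t}-1),\qquad \theta_{t+1}=\min\left\{\ln(1+1/\rho),\ \theta_t+\gamma-\gamma q_t(\eta_t)\right\}.\tag{7}$$

> **Algorithm 1: SGD with Stepsize Tracking**
>
> **Input:** $x_0,M,L,T,\delta$. Set $\hat x=x_0$. Every run starts (4) and (7) afresh.
>
> **For** $r=L/2,\ L/4,\ L/8,\dots$
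> 1. Perform a descent run from $x_0$, until the first $n$ with $S_n\ge\Lambda$ and $A_n\le2\kappa$.
> 2. Draw $y$ from the iterates $x_1,\dots,x_n$ of that run, with probabilities $\eta_t/S_n$.
> 3. Perform a test run at $y$, until the first $k$ with $S_k\ge\Lambda$. If $A_k\le7\kappa$, set $\hat x=y$ and go to the next $r$. Otherwise, return to step 2.
>
> **Output** $\hat x$ once $T$ rounds have been used.

We can now state our main result.

**Theorem 2.** *Assume H1–H4. With probability at least $1-\delta$, the output of Algorithm 1 satisfies $\|\nabla f(\hat x)\|\le CL$ and the following. For every $\varepsilon>0$ and every family $\mathcal I$ of disjoint $\varepsilon$-resolved intervals,*
$$N_{\mathcal I}(\varepsilon)\ge\frac{M\Delta}{\varepsilon^2}+20\Lambda^2\quad\Longrightarrow\quad\|\nabla f(\hat x)\|\le C\varepsilon.\tag{8}$$

We discuss its consequences before giving the proof. Neither $\varepsilon$ nor $\mathcal I$ is an input, and both may be chosen after seeing the realized variances. Rounds outside $\mathcal I$ cost nothing. Every interval of length at least $\Lambda^3L/\varepsilon$ is resolved, whatever the variances do inside it. No logarithm multiplies $M\Delta$.

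**Corollary 3.** *On the event of Theorem 2, the following hold.*

*(a) For every variance sequence,*
$$\|\nabla f(\hat x)\|^2\le C\left(\frac{M\Delta}{T}+\bar\sigma\sqrt{\frac{M\Delta}{T}}+\frac{\Lambda^2\bar\sigma^2}{T}+\frac{\Lambda^6L^2}{T^2}\right).$$

*(b) If $(\sigma_t)$ consists of $k$ monotone pieces and $N(\varepsilon)\ge2M\Delta/\varepsilon^2+2k\Lambda^4L/\varepsilon$, then $\|\nabla f(\hat x)\|\le C\varepsilon$.*

*Proof.* (a) If $T<80\Lambda^2$, use $\|\nabla f(\hat x)\|\le CL$. Otherwise, let $\varepsilon^2$ be $80$ times the expression in parentheses, and let $\mathcal I$ contain only the interval of all rounds. This interval is resolved, and $N_{\mathcal I}(\varepsilon)\ge\frac T2\min\{1,\varepsilon^2/\bar\sigma^2\}$ meets the premise of (8).

(b) We may assume $\varepsilon<L$, and the hypothesis implies $L/\varepsilon\le T$. Split each piece into at most $1+\log_2(1+T^2)\le\Lambda$ intervals on which $\varepsilon^2+\sigma_t^2$ varies by a factor of at most $2$. Each unresolved interval has fewer than $\Lambda^3L/\varepsilon$ rounds. The resolved ones therefore give $N_{\mathcal I}(\varepsilon)\ge\frac12(N(\varepsilon)-k\Lambda^4L/\varepsilon)$, which suffices. ∎

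With bounded gradients, part (a) for $\delta=T^{-2}$ and Jensen's inequality imply (1), and they remove $L^2\ln T$ from its leading terms. Since $L$ enters only at order $T^{-2}$, a polynomial overestimate of $L$ can be tolerated there.

For part (b), let $\varepsilon_\star$ give equality in (2). Taking $\varepsilon=2\varepsilon_\star$ shows that
$$\|\nabla f(\hat x)\|\le C\varepsilon_\star\qquad\text{whenever}\qquad k\le\frac{M\Delta}{2\Lambda^4L\varepsilon_\star}.$$
For example, let $M=\Delta=L=1$ and $\sigma_t=|\sin(\pi jt/T)|^\beta$, with $\beta\ge1$ fixed and $j$ a positive integer. Comparison with an integral gives $N(\varepsilon)=\Theta(T\varepsilon^{1/\beta})\pm O(j)$. Hence
$$\|\nabla f(\hat x)\|^2=O\big(T^{-2\beta/(2\beta+1)}\big)$$
for all $j$ up to order $T^{\beta/(2\beta+1)}/\Lambda^4$. This rate is optimal by Theorem 5. On the same sequences, (1) gives only $T^{-1/2}$, and the total variation of the variances can grow polynomially in $T$.

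The proof of Theorem 2 rests on two deterministic properties of the learner. It maintains (6), and it rarely stays below any stepsize that the noise permits.

**Lemma 4.** *In every run, (7) gives $\eta_t\in(0,1]$ and the following.*

*(a) Condition (6) holds whenever $S_n\ge\Lambda$.*

*(b) For every interval $J$ inside the run and every $u\in(0,1]$,*
$$\#\{t\in J:\eta_t<u\}\le1+\frac\Lambda\rho\ln\left(1+\frac u\rho\right)+\sum_{t\in J}q_t(u).$$

*Proof.* Write $q_t=q_t(\eta_t)$. From $z_t\le2/\rho$ we get
$$\gamma q_t\le\min\{2,\ 4\eta_t/\rho\}/\Lambda.\tag{9}$$
Since $e^\theta-1\le2\theta$ on $[0,1]$ and $\Lambda\ge12$, this is at most $\theta_t$. By induction $\theta_t\ge\gamma$, so $\rho\gamma\le\eta_t\le1$.

(a) The potential $\Phi(\theta)=\Lambda(e^\theta-1-\theta)$ is nonnegative and increasing on $[0,\infty)$. Using $e^s\le1+s+s^2$ with $s=\gamma(1-q_t)$, and then (9),
$$\Phi(\theta_{t+1})-\Phi(\theta_t)\le\eta_t(1-q_t)+\gamma(\eta_t+\rho)(1+q_t^2)\le\tfrac{25}{12}\eta_t-\tfrac12\eta_tq_t.$$
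Also, $\Phi(\theta_1)\le\frac34\Lambda\gamma^2\le\frac34\eta_1$. Summing gives $\sum_{t\le n}\eta_tq_t\le6S_n$ and $\max_{t\le n}\Phi(\theta_t)\le3S_n$.

As $h(\eta_tz_t)\le\eta_tq_t$, the losses sum to at most $5S_n$. As $e^\theta\ge2\theta$, we have $\Lambda\eta_t/\rho\le\Lambda+2\Phi(\theta_t)\le7S_n$.

(b) The map $U_t(\theta)=\theta+\gamma-\gamma q_t(\rho(e^\theta-1))$ is nondecreasing. Indeed, with $\eta=\rho(e^\theta-1)$, the subtracted term is constant where $\eta z_t>1$. Where $\eta z_t<1$, its derivative is $\gamma(\eta+\rho)z_t^2\le6/\Lambda$.

Let $\theta^*=\ln(1+u/\rho)$ and $\psi_t=\min\{\theta_t,\theta^*\}$. If $\eta_{t+1}\ge u$, then $\psi_{t+1}\ge\psi_t$. If $\eta_{t+1}<u$, the truncation in (7) is inactive, so
$$\psi_{t+1}=U_t(\theta_t)\ge U_t(\psi_t)\ge\psi_t+\gamma-\gamma q_t(u).$$
Sum over consecutive pairs of rounds in $J$, and use $0\le\psi_t\le\theta^*$. ∎

*Proof of Theorem 2.* We work on the event of Theorem 1 and on two further events.

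For the first, let $d_t=\|g_t-g_t'\|$ and $W_{t,k}=\min\{kd_t^2/(4L^2),\ d_t/(2L)\}\in[0,1]$. Then
$$\mathbb E_te^{W_{t,k}}\le1+2\mathbb E_tW_{t,k}\le e^{k\sigma_t^2/L^2}.$$
So, except with probability $2T^3e^{-\Lambda}$,
$$\sum_{t\in I}W_{t,k}\le kV_I/L^2+\Lambda\quad\text{for all intervals } I\text{ and all } k\in\{1,\dots,2T\}.\tag{10}$$

For the second, call a draw in step 2 *good* if $\|\nabla f(y)\|\le2rG_n$. By Markov's inequality, each draw is good with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, the following holds except with probability $e^{-\Lambda}$: if $8\Lambda$ draws are made, more than $2\Lambda$ of them are good.

All three events hold with probability at least $1-\delta$. By Lemma 4(a), the conclusion of Theorem 1 applies whenever $S_n\ge\Lambda$.

From now on, let $r$ be the target in round $T$. A point accepted at target $r'$ has gradient norm at most $8\kappa r'$. Together with $\|\nabla f(x_0)\|\le L$, this gives
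$$\|\nabla f(\hat x)\|\le16\kappa r\le8\kappa L.$$
It suffices to show that the premise of (8) forces $r\le72\varepsilon$. Suppose instead that $r>72\varepsilon$. We bound the total weight $S$ of all $T$ rounds from both sides.

First note that $L/\varepsilon\le T$. Otherwise (3) gives $V_I\ge L^2$ for every $I\in\mathcal I$, and then $N_{\mathcal I}(\varepsilon)\le\sum_I|I|^2\varepsilon^2/L^2<1$.

*Upper bound on $S$.* At most $\log_2T\le\Lambda$ targets are used. A completed descent run has $G_n\le3\kappa$, so a good draw is never rejected. Hence there is at most one good draw per target. It follows that there are fewer than $8\Lambda$ draws, and at most $9\Lambda$ runs.

A test run has weight at most $\Lambda+1$. Consider a descent run with target $r'$ and $n$ rounds. It did not stop at round $n-1$, so either $S_{n-1}<\Lambda$ or $D_{n-1}>\kappa$. In the latter case, (5) gives $S_{n-1}\le M\Delta/r'^2$. Summing over the runs,
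$$S\le\frac{4M\Delta}{3r^2}+9\Lambda(\Lambda+1)<\frac{M\Delta}{2\varepsilon^2}+10\Lambda^2.\tag{11}$$

*Lower bound on $S$.* Fix $I\in\mathcal I$, and put
$$u=\frac{\varepsilon^2}{\varepsilon^2+V_I/|I|},\qquad w=\min\left\{\frac L\varepsilon,\ \frac{uL^2}{\varepsilon^2}\right\}.$$
One of the two terms on the left of (3) is at least $\Lambda^3L^2/2$. In either case, $w\le2|I|/\Lambda^3$. Since $\sigma_t\le L$ and $\varepsilon\le L$, (3) also gives $|I|\ge\Lambda^3/2\ge72\Lambda$.

Let $\lambda=2uL/\varepsilon\le2T$. If $\lambda\ge1$, apply (10) with $k=\lceil\lambda\rceil$. If $\lambda<1$, apply it with $k=1$ and multiply by $\lambda$. After multiplying by $2L/\varepsilon$, both cases give
$$\sum_{t\in I}\min\left\{\frac{ud_t^2}{\varepsilon^2},\frac{d_t}{\varepsilon}\right\}\le\frac{8uV_I}{\varepsilon^2}+4\Lambda w\le9|I|.$$
Every target exceeds $72\varepsilon$, so $\sum_{t\in I}q_t(u)\le|I|/8$. Next, $\ln(1+s)\le\Lambda\min\{1,s\}$ on $[0,T]$, so every run satisfies
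$$\frac\Lambda\rho\ln\left(1+\frac u\rho\right)\le\frac{\Lambda^2w}{72}\le\frac{|I|}{36\Lambda}.$$
Apply Lemma 4(b) to the at most $9\Lambda$ pieces into which the runs cut $I$:
$$\#\{t\in I:\eta_t<u\}\le9\Lambda+\frac{|I|}4+\frac{|I|}8\le\frac{|I|}2.$$
Thus $\sum_{t\in I}\eta_t\ge u|I|/2$. Summing over $\mathcal I$ gives $S\ge N_{\mathcal I}(\varepsilon)/2$. With the premise of (8), this contradicts (11). ∎

## 6. Lower Bounds

Here an algorithm is any randomized procedure that uses $T$ rounds of the oracle, and $x_0=0$. We first show that (2) is the right benchmark for every variance sequence.

**Theorem 5.** *Fix $M,\Delta,\varepsilon>0$ and $\sigma_1,\dots,\sigma_T\ge0$ with $1+N(\varepsilon)\le cM\Delta/\varepsilon^2$. For every algorithm, there are an $M$-smooth $f$ with gap at most $\Delta$ and $\|\nabla f(0)\|\le3\varepsilon$, and an oracle satisfying H1 whose noise in round $t$ has norm at most $\sigma_t$, such that $\|\nabla f(\hat x)\|\ge\varepsilon$ with probability at least $19/20$.*

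In particular, if $\varepsilon_\star^2\le M\Delta$, no algorithm improves on $\varepsilon_\star$ by more than a constant factor.

*Proof.* *The function.* Let $\omega(s)=\min\{1,(|s|-2)_+\}$. Define $\phi$ and $\chi$ by
$$\phi(0)=\chi(0)=0,\qquad \phi'=1-\omega,\qquad \chi'(s)=\operatorname{sign}(s)\,\omega(s).$$
Note that $|\phi|\le5/2$. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Draw $u\in\{\pm1\}^{K\times p}$ uniformly. For $x\in\mathbb R^{K\times p}$, set $y_0=1$ and
$$y_i=\frac1p\sum_{l=1}^pu_{il}\phi(\sqrt p\,x_{il}),\qquad F(y)=-\sum_{i=1}^K\Psi(y_{i-1})(y_i+3),\qquad f(x)=F(y)+\frac1p\sum_{i,l}\chi(\sqrt p\,x_{il}).$$
Then
$$\sqrt p\,\partial_{il}f=\partial_iF(y)\,u_{il}\,\phi'(\sqrt p\,x_{il})+\chi'(\sqrt p\,x_{il}).\tag{12}$$

On the cube $|y_i|\le5/2$, we have $-B\le\partial_iF\le-\Psi(y_{i-1})$ for a universal $B$, and the Hessian of $F$ is tridiagonal with bounded entries. Each $y_i$ is a $1$-Lipschitz and $1$-smooth function of row $i$ of $x$. Hence $f$ is $M_0$-smooth for a universal $M_0$. Its gap is at most $6K$, and $\|\nabla f(0)\|=1$.

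We claim that
$$y_K<1\quad\Longrightarrow\quad\|\nabla f(x)\|>1/3.\tag{13}$$
Take the first $i$ with $y_i<1$, so that $\partial_iF\le-1$. Since $\phi(s)\ge2$ for $s\ge2$, more than $2p/9$ indices $l$ have $\sqrt p\,u_{il}x_{il}\le2$. For each of them, (12) gives $\sqrt p\,u_{il}\partial_{il}f\le-1$. This proves (13).

*The oracle.* If $\sigma_t<3B$, return the exact gradient. Otherwise, let $j=\max\{i\ge0:y_i>1/2\}$. The first term of (12) vanishes in rows $i>j+1$. In rows $j$ and $j+1$, when they exist, replace this term in each entry by an independent variable in $\{\pm\sigma_t/3\}$ with the same mean. The noise has norm at most $2\sqrt2\sigma_t/3\le\sigma_t$. Each random sign has squared mean at most $\iota_t:=\min\{1,9B^2/\sigma_t^2\}$.

*Progress is slow.* Regard $\hat x$ as the query of round $T+1$. Cut the rounds into segments, closing a segment as soon as its sum of $\iota_t$ reaches $1/400$. Choose $K=\lceil1+400\sum_t\iota_t\rceil$, so that there are at most $K$ segments. Call a query in segment $k$ *early* if $y_i>1/2$ for some $i\ge k$.

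Modify the oracle in segment $k$ by keeping only the first $k$ terms of $F$ and restricting the maximum defining $j$ to $i\le k-1$. The two oracles agree until the first early query, so it suffices to analyze the modified one. Its answers before segment $k$ do not depend on the rows $u_k,\dots,u_K$. In the non-final rounds of segment $k$, they depend on these rows only through the means of at most $4p$ signs per round.

Let $P$ be the law of the modified process up to the last query of segment $k$. Let $Q$ be its law when those signs are fair. Under $Q$, the queries of segment $k$ are independent of $u_k,\dots,u_K$. For each such query and each $i\ge k$, Hoeffding's inequality gives $Q(y_i>1/2)\le e^{-p/50}$.

A sign with mean $\mu$ has a likelihood ratio with second moment $1+\mu^2$ under the fair law. Conditioning successively gives $\mathbb E_Q(dP/dQ)^2\le e^{4p/400}$. By the Cauchy–Schwarz inequality,
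$$P(y_i>1/2)\le e^{-p/200}.$$
With $p=\lceil200\ln(20K(T+1))\rceil$, no query is early with probability at least $19/20$. In that case (13) applies to $\hat x$. By averaging, some fixed $u$ has the same guarantee.

*Scaling.* Apply the construction to the levels $\sigma_t/(3\varepsilon)$, and use the function $\frac{9\varepsilon^2M_0}{M}f\big(\frac{Mx}{3\varepsilon M_0}\big)$. It is $M$-smooth, and its gradients are multiplied by $3\varepsilon$. Now $K\le C(1+N(\varepsilon))$, so its gap is at most $54M_0K\varepsilon^2/M\le\Delta$ for small enough $c$. ∎

Next we show that quiet intervals below the resolution cannot be exploited.

**Theorem 6.** *Split $T$ rounds into an even number of blocks of length $w$. Let $0\le s\le L/4$ and $b=cL/\sqrt{wT}$. For every algorithm, there is a one-dimensional instance satisfying H1–H4, with $M\Delta=b^2/2$ and with $\sigma_t=s$ on at least a quarter of the blocks, such that $|f'(\hat x)|\ge b$ with probability at least $1/3$.*

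To compare this with (3), fix $\delta=1/10$, and take $\varepsilon=b/\Lambda$ and $s=L/(\Lambda^3\sqrt w)$. The quiet blocks have $V_I=L^2/\Lambda^6$. Together they give $N_{\mathcal I}(\varepsilon)\ge\frac18\min\{T,c^2\Lambda^4\}$, which meets the premise of (8) for large $T$. Yet the error is at least $\Lambda\varepsilon$ with probability at least $1/3$.

So if the right side of (3) is lowered to $L^2/\Lambda^6$, *no* algorithm satisfies Theorem 2. Taking $s=0$ and $T=2w$ gives the same conclusion through the term $|I|L\varepsilon$.

*Proof.* For $\nu=\pm1$, let $f_\nu(x)=Mx^2/2+\nu bx$. Mark each block as *loud* independently with probability $1/20$. Put $n=2w$ and $\tau=8b/L$, so that $n\tau\le1$ for small $c$. In block $k$, each of the $n$ answers is
$$Mx+(-1)^kb+\frac L4Z+s\zeta,$$
with a fresh fair sign $\zeta$ and a fresh independent $Z\in\{-1,0,1\}$.

The base law $A$ of $Z$ is the point mass $\delta_0$, except in loud blocks. There it is the law $R$ that puts mass $1/(4n)$ on each of $\pm1$. If $(-1)^k=\nu$, we draw $Z$ from $A$. Otherwise we draw it from $A+\tau e$, where $e=\delta_\nu-\delta_0$.

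These answers are unbiased, with noise at most $L$. Their variance is $s^2$ in the blocks that have $(-1)^k=\nu$ and are not loud.

Let $P_0$ and $P_1$ be the laws of the $n$ variables $Z$ of one block, averaged over its mark, without and with the perturbation. Equip signed measures with the inner product weighted by $1/R$, or by $1/R^{\otimes n}$ on the product space. For both choices of $A$,
$$\alpha=\langle A,A\rangle\le1+1/n,\qquad \beta=\langle A,e\rangle\in[-\alpha,0],\qquad \mu=\langle e,e\rangle\le6n.$$
Inner products multiply across coordinates, so
$$\|(A+\tau e)^{\otimes n}-A^{\otimes n}\|^2=(\alpha+2\tau\beta+\tau^2\mu)^n-2(\alpha+\tau\beta)^n+\alpha^n.$$
The right side and its derivative vanish at $\tau=0$, and its second derivative is $O(n^2)$ on $[0,1/n]$. Since $P_0\ge R^{\otimes n}/20$, it follows that $\chi^2(P_1\|P_0)\le Cn^2\tau^2$.

For either $\nu$, the law of all the $Z$'s is therefore within Kullback–Leibler divergence $C(T/w)n^2\tau^2=O(c^2)$ of the product of copies of $P_0$. By Pinsker's inequality, the two laws of $\hat x$ are within total variation $0.1$ for small $c$.

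Whenever $\nu\hat x\ge0$, we have $|f_\nu'(\hat x)|\ge b$. For some $\nu$, this event has probability at least $0.45$. By Markov's inequality, more than half of the blocks with $(-1)^k=\nu$ are loud with probability at most $0.1$. Hence some fixed marking has the required quiet blocks and failure probability at least $0.35$. ∎

Finally, we show that the input $L$ is needed.

**Theorem 7.** *Let $\delta=1/10$. No algorithm that is given only $x_0,M,T,\delta$ satisfies (8) with probability $1-\delta$ on all instances obeying H1–H4, whatever the constant $C$.*

*Proof.* Suppose that one does. Let $T$ be large, $n=\lceil T^{3/4}\rceil$ and $a=c/\sqrt T$. Take $f$ and $y=y_1$ from the proof of Theorem 5, with $K=1$. Add a coordinate $v$, and let $M$ be a large universal constant.

In the first instance, the objective is $af(x)$. The first $T-n$ rounds use $a$ times the sign oracle of level $1/a$, so their noise is at most $L=1$. For small $c$, these rounds lie in one segment. With probability at least $0.95$, all their queries therefore have $y\le1/2$.

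The last $n$ rounds are exact. They form a resolved interval that meets the premise of (8) with $\varepsilon=T^{-3/5}$, because $M\Delta=O(a)$. Since $C\varepsilon<a/3$, (13) shows that the output has $y\ge1$ with probability at least $0.9$.

Now add to the objective the function
$$e_\beta(x,v)=\Psi(y)\,(1+\sin(v+\beta)),\qquad\beta\in\{0,\pi/2\}.$$
It is nonnegative and vanishes at the origin, so the gap does not increase. In the first $T-n$ rounds, add $\nabla e_\beta$ to each answer. In the last $n$ rounds, add $40n\nabla e_\beta$ to each answer independently with probability $1/(40n)$. The new instances satisfy H1–H4 with $L=O(n)$.

With probability at least $0.9-0.05-0.05=0.8$, the algorithm sees the same answers as in the first instance and outputs a point with $y\ge1$. At such a point the derivative in $v$ is $\cos(v+\beta)$. So for some fixed $u$ and $\beta$, the output has gradient norm at least $1/\sqrt2$ with probability at least $0.4$.

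However, in this instance the first $T-n$ rounds form a resolved interval that meets the premise of (8) with $\varepsilon=T^{-1/5}$. For large $T$, this is a contradiction. ∎

## 7. Conclusions and Future Work

With Huber surrogate losses, an online learner can compete with stepsize sequences under arbitrary, history-dependent noise levels. The resulting guarantee implies the main bound of Zhuang et al. (2019) up to a constant and can be polynomially smaller. It is optimal for a large class of variance sequences, and its time resolution is optimal up to logarithmic factors.

Our constants are large, and we have not evaluated the method empirically. The exact power of $\Lambda$ in (3) remains open. It would also be useful to remove the restarts and the knowledge of $M$, and to track a separate noise level in each coordinate.
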